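# Last-Iterate Bounds for Feasibility Problems with Infinitely Many Sets in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Zaslavski's remotest-set algorithm for a consistent feasibility problem in a metric space, with retractions satisfying a uniform quadratic Fejér inequality and with vanishing selection errors. His main theorem bounds the number of iterates which are not ε-solutions, but does not say when they occur. Under the same hypotheses, we show that a late iterate of this kind forces every set of the family to contain a long chain of separated points. Hence, if bounded parts of just one set are totally bounded, all iterates beyond an explicit index are ε-solutions. The index involves no regularity modulus of the family. For exact selection, the residual decays polynomially if one set lies in a finite-dimensional normed space, and like a negative power of the logarithm if one set is doubling. Examples with two sets show that, in the metric setting, these bounds have the optimal form, and that no uniform index exists without an additional assumption.

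**Keywords:** feasibility problem; last iterate; metric space; quasi-nonexpansive mapping; remotest set control

**MSC:** 47H09; 47J25; 54E35; 90C25

## 1. Introduction

A feasibility problem asks for a common point of sets $C_\alpha$, $\alpha\in\mathcal A$. One classical method moves at each step to a set which is farthest, or nearly farthest, from the current point. For convex sets in a Hilbert space, its convergence theory goes back to Bregman [1]; see also [2–4].

Zaslavski [5] studied this method for an arbitrary family in a metric space, with retractions $P_\alpha$ satisfying assumption (A1) below. Define the residual
$$G(x)=\sup\{\rho(x,P_\alpha(x)):\ \alpha\in\mathcal A\},$$
and call $x$ an *ε-solution* if $G(x)\le\epsilon$. By Theorem 1 of [5], at most $n_0+O(\epsilon^{-2})$ iterates fail to be ε-solutions, where $n_0$ is an index from which the selection errors are at most $\epsilon/2$. Computational errors were treated in [6].

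The residual need not decrease along the iterates, so this count gives no guarantee for any prescribed iterate. Such guarantees are known in two situations.

The first requires a modulus of regularity for the family [7], as in Proposition 1 of [5]. No such modulus is common to all families, even for pairs of lines in the plane.

The second is Euclidean. There, remotest projection is the subgradient method with Polyak's step size, for whose last iterate Zamani and Glineur [8] obtained the order $k^{-1/4}$. For affine subspaces, see also Tsipory et al. [9]. These arguments use the inner product.

For Fejér monotone sequences in totally bounded metric spaces, the closest work is that of Kohlenbach, Leuştean and Nicolae [10]. They obtain rates of metastability, which give control on some finite interval of indices whose position is not specified.

In this paper, we obtain guarantees for every sufficiently late iterate in the metric setting. Theorem 1 has the hypotheses of Theorem 1 of [5]. It shows that if a late iterate is not an ε-solution, then every set contains a long chain of separated points. It therefore suffices to bound the length of such chains in a single set. For exact selection and fixed remaining parameters, the results are as follows.

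| Assumption on one set | Guarantee | Worst case is at least |
|---|---|---|
| relevant bounded part covered by $H$ balls of radius $\epsilon/8$ | ε-solutions from index $\exp\exp(O(H))$ on | $\exp\exp(cH)$, for a fixed small $\epsilon$ |
| doubling with constant $\Lambda$ | $G(x_k)=O((\log k)^{-1/(\Lambda^3+1)})$ | order $(\log k)^{-52/\sqrt\Lambda}$, for $\Lambda\ge169$ |
| subset of a $D$-dimensional normed space | $G(x_k)=O(k^{-\theta})$, $\theta=\frac18\,4^{-13^D}$ | order $k^{-\theta'}$, $\theta'=(3/4)^{2^{D-1}}$, for $D\ge3$ |
| none | the count of [5] | no uniform index exists |

No convexity of the sets or continuity of the maps is needed. The lower bounds use metric spaces built from compact subsets of normed spaces. We do not improve the Euclidean rate of [8].

From [10] we borrow the use of Fejér monotonicity with respect to approximate solutions, combined with repeatedly increased accuracy. Here the accuracy is increased backwards in time, starting from the iterate to be estimated. Comparing the last iterate with earlier ones is also familiar from subgradient methods [8,11].

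## 2. Preliminaries and the First Main Result

Throughout, $(X,\rho)$ is a metric space and $B(x,r)$ denotes a closed ball. Let $C_\alpha\subset X$, $\alpha\in\mathcal A\neq\emptyset$, be closed sets with a common point $\widehat z$. Let $P_\alpha:X\to C_\alpha$ be maps which are the identity on $C_\alpha$. The standing assumption of [5] is the following.

**(A1)** There is $\bar c\in(0,1)$ such that, for all $\alpha\in\mathcal A$, $z\in C_\alpha$ and $x\in X$,
$$\rho(z,x)^2\ge\rho(z,P_\alpha(x))^2+\bar c\,\rho(x,P_\alpha(x))^2 .$$

It implies that
$$\rho(z,P_\alpha(x))\le\rho(z,x),\qquad z\in C_\alpha,\ x\in X. \tag{1}$$
By (1), for every $z\in C_\alpha$,
$$\rho(x,P_\alpha(x))\le2\rho(x,z),\qquad \rho(P_\alpha(x),y)\le\rho(x,y)+2\rho(y,z).$$
Taking $z=\widehat z$ or $z=P_\alpha(y)$, we obtain
$$G(x)\le2\rho(x,\widehat z),\qquad G(x)\le2G(y)+2\rho(x,y), \tag{2}$$
$$\rho(P_\alpha(x),y)\le\rho(x,y)+2G(y). \tag{3}$$

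Fix $R>0$ and numbers $\Delta_i\ge0$. In the notation of [5], one can take $R=2M$. The algorithm is as follows.

**Initialization:** select $x_0\in B(\widehat z,R)$.

**Iterative step:** select $\alpha(t)\in\mathcal A$ and put $x_{t+1}=P_{\alpha(t)}(x_t)$, subject to
$$d_t:=\rho(x_t,x_{t+1})\ge G(x_t)-\Delta_{t+1}. \tag{4}$$

A sequence generated in this way is an *admissible orbit*. If (4) is not required, we call it an *orbit*. Under (1), every orbit stays in $B(\widehat z,R)$, so $G(x_t)\le2R$. Under (A1), telescoping gives
$$\bar c\sum_{t=0}^\infty d_t^2\le R^2. \tag{5}$$
For $k\ge2$, set
$$\eta_k=\max\Big\{\sqrt{2/k},\ R^{-1}\max_{k/2\le t<k}\Delta_{t+1}\Big\}.$$
Thus $\eta_k\to0$ if $\Delta_i\to0$, and $\eta_k=\sqrt{2/k}$ for exact selection.

For $a>0$, an *$a$-chain of length $K$* is a sequence $z_0,\dots,z_K$ such that
$$\rho(z_0,z_j)\ge a,\qquad 1\le j\le K, \tag{6}$$
$$\rho(z_h,z_j)\le\rho(z_i,z_j)+a/8,\qquad 0\le h<i<j\le K. \tag{7}$$
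In particular,
$$\rho(z_i,z_j)\ge\rho(z_0,z_j)-a/8\ge7a/8,\qquad 0\le i<j\le K. \tag{8}$$

**Lemma 1.** *Let (1) hold, let $\{x_t\}$ be an orbit, and let $G(x_k)>\epsilon>0$. Suppose that $K\ge1$, that $1=L_0<\dots<L_{K+1}\le k$, and that for each $j=0,\dots,K$ there is an integer $n_j\in(L_j,L_{j+1}]$ with*
$$G(x_{k-n_j})\le\frac{\epsilon}{144L_j}. \tag{9}$$
*Then, for every $\beta\in\mathcal A$, the set $C_\beta\cap B(\widehat z,R)$ contains an $(\epsilon/3)$-chain of length $K$.*

**Proof.** Put $\tau=\epsilon/144$, $n_{-1}=0$ and $y_j=x_{k-n_j}$ for $-1\le j\le K$.

Let $-1\le h<i<j\le K$. The orbit passes from $y_i$ to $y_h$ in $n_i-n_h\le L_j$ steps. Applying (3) with $y=y_j$ at each step and using (9), we get
$$\rho(y_h,y_j)\le\rho(y_i,y_j)+2\tau. \tag{10}$$
By (2) and (9), $\rho(x_k,y_j)>\epsilon/2-\tau$ for $j\ge0$. Hence (10), with $h=-1$ and $i=0$, gives
$$\rho(y_0,y_j)>\epsilon/2-3\tau,\qquad 1\le j\le K.$$

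Set $z_j=P_\beta(y_j)$ for $0\le j\le K$. These points lie in $C_\beta\cap B(\widehat z,R)$ by (1), and $\rho(z_j,y_j)\le\tau$. Therefore $\rho(z_0,z_j)>\epsilon/2-5\tau>\epsilon/3$ for $j\ge1$. By (10),
$$\rho(z_h,z_j)\le\rho(z_i,z_j)+6\tau,\qquad 0\le h<i<j\le K.$$
Since $6\tau=(\epsilon/3)/8$, both (6) and (7) hold with $a=\epsilon/3$. □

We can now state our first main result.

**Theorem 1.** *Let (A1) hold, let $\{x_t\}$ be an admissible orbit, let $\epsilon\in(0,2R)$, and put*
$$q=400R\,\bar c^{-1/2}\epsilon^{-1}. \tag{11}$$
*Suppose that integers $K\ge1$ and $k\ge2$ satisfy*
$$\eta_k\le q^{-2^{K+1}}. \tag{12}$$
*Then either $G(x_k)\le\epsilon$, or each of the sets $C_\beta\cap B(\widehat z,R)$, $\beta\in\mathcal A$, contains an $(\epsilon/3)$-chain of length $K$.*

**Proof.** Put $L_j=q^{2^{j+1}-2}$. Then $L_0=1$ and $L_{j+1}=q^2L_j^2$. By (12),
$$L_{K+1}\le\eta_k^{-2}\le k/2. \tag{13}$$

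Fix $j\in\{0,\dots,K\}$. Since $q>200$, the interval $(L_j,L_{j+1}]$ contains at least $L_{j+1}/2$ integers. By (5), one of them, $n_j$, is such that the index $t=k-n_j$ satisfies
$$d_t\le R\sqrt{\frac{2}{\bar cL_{j+1}}}=\frac{\sqrt2\,\epsilon}{400L_j}.$$
By (13), we have $k/2\le t<k$ and
$$\Delta_{t+1}\le R\eta_k\le RL_{j+1}^{-1/2}\le\frac{\epsilon}{400L_j}.$$
As $(1+\sqrt2)/400<1/144$, inequality (4) yields (9). If $G(x_k)>\epsilon$, Lemma 1 supplies the required chains. □

Theorem 1 confines the exceptional iterates of [5] to an explicit initial segment as soon as one set has a finite covering number.

**Proposition 1.** *Let (A1) hold, let $\epsilon\in(0,2R)$, and let $q$ be given by (11). Suppose that, for some $\beta$, the set $C_\beta\cap B(\widehat z,R)$ is covered by $H$ balls of radius $\epsilon/8$. Suppose also that $\Delta_i\le Rq^{-2^{H+1}}$ for all $i\ge n_1$. Then every admissible orbit satisfies*
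$$G(x_k)\le\epsilon\quad\text{for all }k\ge2\max\{n_1,\ q^{2^{H+2}}\}.$$

**Proof.** By (8), the $H+1$ points of an $(\epsilon/3)$-chain of length $H$ have mutual distances at least $7\epsilon/24>\epsilon/4$. So $C_\beta\cap B(\widehat z,R)$ contains no such chain. For the stated values of $k$, (12) holds with $K=H$. □

Lemma 1 also turns any counting estimate into a last-iterate estimate, whatever rule selects the sets.

**Proposition 2.** *Let (1) hold, let $\epsilon>0$, and let some $C_\beta\cap B(\widehat z,R)$ be covered by $H$ balls of radius $\epsilon/8$. Suppose that an orbit satisfies*
$$\operatorname{Card}\{t:\ G(x_t)>\delta\}\le Q(\delta)\quad\text{for all }\delta>0,$$
*where $Q$ is integer-valued. Define*
$$L_0=1,\qquad L_{j+1}=L_j+1+Q\big(\epsilon/(144L_j)\big).$$
*Then $G(x_k)\le\epsilon$ for all $k\ge L_{H+1}$.*

**Proof.** The interval $(L_j,L_{j+1}]$ contains more than $Q(\epsilon/(144L_j))$ integers, so one of them satisfies (9). Apply Lemma 1 with $K=H$, and then (8). □

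Each of the assumptions (A2) and (A3) of [5] implies (1). Thus, under the covering assumption, Proposition 2 upgrades Theorems 2 and 3 of that paper as well.

## 3. The Second Main Result

We keep the notation of Section 2. Condition (7) is more restrictive than separation, and this leads to better bounds than those given by covering numbers.

A metric space $Y$ is *$\Lambda$-doubling* if, for every $r>0$, each of its balls of radius $2r$ is covered by $\Lambda$ of its balls of radius $r$.

We say that $Y$ has *at most $m$ directions* if, for each $p\in Y$, the set $Y\setminus\{p\}$ can be split into at most $m$ classes with the following property: whenever $x,y$ are in the same class and $\rho(p,y)\le\rho(p,x)$,
$$\rho(x,y)\le\rho(p,x)-\tfrac23\rho(p,y). \tag{14}$$
This property passes to subsets. It is modelled on the cone argument in the Besicovitch covering theorem and on Federer's directionally limited metrics [12].

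**Example 1.** A real normed space of dimension $D$ has at most $13^D$ directions. Indeed, by comparison of volumes, its unit sphere has a $(1/6)$-net with at most $13^D$ points. The sphere therefore splits into at most $13^D$ parts of diameter at most $1/3$. If $u,v$ lie in one part and $0<s\le r$, then
$$\|ru-sv\|\le r-s+s\|u-v\|\le r-\tfrac23s.$$

The same bound holds for a complete connected $D$-dimensional Riemannian manifold of nonnegative sectional curvature. Represent each point as $\exp_p\xi$ along a minimizing geodesic, and split the vectors $\xi$ as above. Toponogov's hinge theorem [13] gives $\rho(\exp_p\xi,\exp_p\xi')\le\|\xi-\xi'\|$ for such vectors.

Our second main result makes an assumption on one set only. The space $X$ remains arbitrary.

**Theorem 2.** *Let (A1) hold, let $\{x_t\}$ be an admissible orbit, and let $\eta_k<1$.*

*(i) If some $C_\beta$ has at most $m$ directions, then*
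$$G(x_k)\le400\,\bar c^{-1/2}R\,\eta_k^{\theta},\qquad\theta=4^{-m-1}.$$

*(ii) If some $C_\beta$ is $\Lambda$-doubling, then*
$$G(x_k)\le400\,\bar c^{-1/2}R\,\big(\log(1/\eta_k)\big)^{-1/(\Lambda^3+1)}.$$

**Proof.** In each case, let $\epsilon$ be the asserted upper bound. Since $G(x_k)\le2R$, we may assume that $\epsilon<2R$. Define $q$ by (11) and put $a=\epsilon/3$. Consider an $a$-chain $z_0,\dots,z_N$ in $C_\beta\cap B(\widehat z,R)$, and write $\rho_j=\rho(z_0,z_j)\in[a,2R]$ for $j\ge1$.

(i) Split $C_\beta\setminus\{z_0\}$ into classes as in (14), with $p=z_0$. Suppose that $1\le i<j$ and that $z_i,z_j$ belong to one class.

If $\rho_i\le\rho_j$, then (8) and (14) give $\rho_j-a/8\le\rho_j-2a/3$, which is false. Hence $\rho_i>\rho_j$. The same two inequalities now give $\rho_j-a/8\le\rho_i-\frac23\rho_j$, that is,
$$\rho_i\ge\tfrac53\rho_j-a/8. \tag{15}$$

Suppose next that $z_h,z_i,z_j$ belong to one class, where $1\le h<i<j$. Then $\rho_h>\rho_i>\rho_j$. By (7) and (14),
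$$\rho_h-\rho_j\le\rho(z_h,z_j)\le\rho(z_i,z_j)+a/8\le\rho_i-\tfrac23\rho_j+a/8 .$$
Thus $\rho_h\le\frac43\rho_i+a/8$. On the other hand, (15) applied to $h,i$ gives $\rho_h\ge\frac53\rho_i-a/8$. Together these imply $\rho_i\le3a/4$, a contradiction.

Each class therefore contains at most two points of the chain, and $N\le2m$. For $K=2m+1$, we have $q=\eta_k^{-\theta}$ and $2^{K+1}=1/\theta$, so (12) holds. Theorem 1 gives $G(x_k)\le\epsilon$.

(ii) Let $s=2^la$, where $l\ge0$ is an integer. The points $z_j$ with $s\le\rho_j<2s$ have mutual distances at least $7s/8$, by (8). The set $C_\beta\cap B(z_0,2s)$ is covered by $\Lambda^3$ balls of radius $s/4$, so there are at most $\Lambda^3$ such points.

At most $\log_2(4R/a)\le\log_2q$ values of $l$ occur. Hence $N\le\Lambda^3\log_2q$. Take $K=\lfloor\Lambda^3\log_2q\rfloor+1$. Since $q>200$,
$$2^{K+1}\log q\le4q^{\Lambda^3}\log q\le q^{\Lambda^3+1}=\log(1/\eta_k).$$
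This is (12), and Theorem 1 again gives $G(x_k)\le\epsilon$. □

When all the sets are infinite-dimensional, a four-point inequality can take the place of a bound on chains. The next statement complements Theorem 2. It adapts the comparison with earlier iterates used in [8,9,11] to assumption (A1).

**Proposition 3.** *Let (A1) hold. Suppose that, for some $b\ge1$ and all $x,x',y,z\in X$,*
$$\rho(x',y)^2+\rho(x,z)^2\le\rho(x,y)^2+\rho(x',z)^2+2b\,\rho(x,x')\rho(y,z). \tag{16}$$
*Then every admissible orbit satisfies $G(x_k)\le4R\,\eta_k^{\bar c^2/(24b^2)}$ whenever $\eta_k<1$.*

**Proof.** Use (16) with $x=x_t$, $x'=x_{t+1}$ and $z=P_{\alpha(t)}(y)$. Together with (A1), it gives
$$\rho(x_{t+1},y)^2-\rho(x_t,y)^2\le-\bar cd_t^2+2bd_tG(y)\le-\frac{\bar c}2d_t^2+\frac{2b^2}{\bar c}G(y)^2. \tag{17}$$
Let $N=\lfloor1/\eta_k\rfloor$, so that $N\le k/2$, and put
$$E_n=G(x_k)^2+4\bar c\sum_{t=k-n}^{k-1}d_t^2,\qquad0\le n\le N.$$
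For $n\ge1$, sum (17) over $k-n\le t<k$ with $y=x_{k-n}$. By (2), $G(x_k)^2\le8G(y)^2+8\rho(x_k,y)^2$. Consequently,
$$E_n\le24b^2\bar c^{-1}n\,G(x_{k-n})^2 .$$
By (4), $G(x_{k-n})^2\le2d_{k-n}^2+2R^2\eta_k^2$. With $\zeta=\bar c^2/(12b^2)$, it follows that
$$E_{n-1}=E_n-4\bar cd_{k-n}^2\le(1-\zeta/n)E_n+4R^2\eta_k^2.$$
Since $E_N\le8R^2$ by (5), iteration yields
$$G(x_k)^2=E_0\le8R^2(N+1)^{-\zeta}+4NR^2\eta_k^2\le12R^2\eta_k^{\zeta}.\qquad\square$$

In CAT(0) spaces, (16) holds with $b=1$; this is Reshetnyak's inequality [14]. It also holds in a normed space in which the derivative of $\frac12\|\cdot\|^2$ is $b$-Lipschitz, as one sees by integrating along $[x,x']$. This covers $L^p$ for $2\le p<\infty$.

## 4. The Third Main Result

Fix $\bar c\in(0,1)$. By an *example* we mean a metric space, two sets with a common point, retractions satisfying (A1) with this $\bar c$, a radius $R$, and an admissible orbit with all $\Delta_i=0$. Such an orbit is admissible for every other error sequence too.

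Our third main result shows that the bounds of Proposition 1 and Theorem 2 have the optimal form.

**Theorem 3.**

*(i) There is $\epsilon>0$, depending only on $\bar c$, with the following property. For every integer $K\ge1$, there is an example with $R=3$ in which each set is covered by $\lceil48K/\epsilon\rceil$ balls of radius $\epsilon/8$, and $G(x_n)>\epsilon$ for some $n\ge\exp((4/3)^K)$.*

*(ii) For every integer $\Lambda\ge169$, there is $A=A(\bar c,\Lambda)>0$ such that, for arbitrarily large $n$, some example has both sets $\Lambda$-doubling and*
$$G(x_n)\ge AR(\log n)^{-52/\sqrt\Lambda}.$$

*(iii) For every $D\ge2$ and for arbitrarily large $n$, there is an example with $R=3$ in which $X$ is a compact subset of a normed space of dimension $D+1$ and*
$$G(x_n)\ge n^{-\theta},\qquad\theta=(3/4)^{2^D}.$$

*(iv) There are a bounded complete metric space, two intersecting sets with retractions satisfying (A1), and $\epsilon>0$ such that, for every $N$, some orbit with exact selection has $G(x_n)>\epsilon$ at an index $n\ge N$.*

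**Proof.** All four assertions come from one construction. The orbit zigzags between two curves whose distance from each other grows in stages.

*Step 1: parameters.* Choose $\delta\in(0,1)$ with
$$2(2-\delta)\ge\bar c(2+\delta)^2. \tag{18}$$
Let $\kappa\in(0,1]$, $\lambda=4/3$ and $0<\omega\le\omega_*:=(\delta\kappa/864)^{14}$. Put $\omega_i=\omega^{\lambda^i}$ for $i\ge0$. For $j\ge1$,
$$\omega_{j-1}^2/\omega_{j+1}=\omega^{(2/9)\lambda^{j-1}}\le\omega^{2j/27}\le(\delta\kappa/864)^j.$$
Hence
$$216\cdot4^j\omega_{j-1}^2\le\delta\kappa\,\omega_{j+1},\qquad j\ge1. \tag{19}$$
In particular, $\omega_{j-1}\le\kappa4^{-j}/216$. We also have $\omega_2\le\omega_0/2$.

Let $K\ge1$ and $D\ge2$ satisfy $2^D\ge K+1$. Choose radii $1=r_0<r_1<\dots<r_K$ with
$$r_i\le2^i,\qquad r_i-r_{i-1}\ge\kappa2^{-i}. \tag{20}$$
Write $I_0=[0,1]$ and $I_i=[r_{i-1},r_i]$ for $1\le i\le K$.

*Step 2: the curve.* Take distinct vertices $u_0,\dots,u_K$ of the cube $[-1,1]^D$ such that consecutive ones differ in exactly one coordinate. An initial segment of a Gray code has this property.

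Let $\gamma:[0,r_K]\to\ell_\infty^D$ be affine on each $I_i$, with $\gamma(0)=0$ and $\gamma(r_i)=r_iu_i$. Put $F_0=\{u_0\}$ and $F_i=[u_{i-1},u_i]$. For $s\in I_i$, we have $\gamma(s)\in sF_i$. Thus $\|\gamma(s)\|_\infty=s$, and
$$\|\gamma(s)-\gamma(\sigma)\|_\infty\ge|s-\sigma|. \tag{21}$$
By (20), the Lipschitz constant of $\gamma$ on $I_i$ is at most $2\cdot4^i/\kappa$.

If $|i-l|\ge2$, the faces $F_i$ and $F_l$ are disjoint. Some coordinate therefore equals $1$ on one of them and $-1$ on the other. Hence
$$\|\gamma(s)-\gamma(\sigma)\|_\infty=s+\sigma,\qquad s\in I_i,\ \sigma\in I_l,\ |i-l|\ge2. \tag{22}$$

We also claim that, if $i\in\{0,1\}$, $[s',s]\subset I_i$ and $0\le\sigma\le\min\{s',1\}$, then
$$\|\gamma(s')-\gamma(\sigma)\|_\infty\le\|\gamma(s)-\gamma(\sigma)\|_\infty-(s-s'). \tag{23}$$
This is clear for $i=0$. For $i=1$, we may assume that $u_0=(1,\dots,1)$ and $u_1=(-1,1,\dots,1)$. On $I_1$, we then have $\gamma(s)=(\varphi(s),s,\dots,s)$, where $\varphi(s)\le s$ and $\varphi$ is affine with slope at most $-1$. So
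$$\|\gamma(s)-\gamma(\sigma)\|_\infty=\max\{s-\sigma,\ \sigma-\varphi(s)\}.$$
Both terms have slope at least $1$ in $s$, which proves (23).

*Step 3: the sets and the maps.* Let $w:[0,r_K]\to[0,\omega]$ be affine on each $I_i$, with $w(0)=0$ and $w(r_i)=\omega_i$. This function decreases on $[1,r_K]$. Its slope is $\omega_0$ on $I_0$, and has absolute value at most $2^i\omega_{i-1}/\kappa$ on $I_i$ for $i\ge1$. In particular, $w$ is $(1/2)$-Lipschitz.

For $i\ge1$, divide $I_i$ into equal parts whose length lies in $[36\omega_{i-1}^2,72\omega_{i-1}^2]$. This is possible because $36\omega_{i-1}^2\le r_i-r_{i-1}$. List all the division points as
$$r_K=s_0>s_1>\dots>s_n=1,$$
and continue with $s_{t+1}=(1-36\omega_0^2)s_t$ for $t\ge n$.

Give $\mathbb R^D\times\mathbb R$ the norm $\|(v,\xi)\|=\|v\|_\infty+|\xi|$, and put
$$x_t=\big(\gamma(s_t),(-1)^tw(s_t)\big),\qquad\widehat z=0,\qquad X=\{0\}\cup\{x_t:\ t\ge0\}.$$
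The space $X$ is compact. For $\alpha\in\{0,1\}$, let
$$C_\alpha=\{0\}\cup\{x_t:\ t\equiv\alpha\ (\mathrm{mod}\ 2)\}.$$
Let $P_\alpha$ fix $C_\alpha$ and send each $x_t\notin C_\alpha$ to $x_{t+1}$. Then $G(x_t)=\rho(x_t,x_{t+1})$, so $\{x_t\}$ is an orbit with exact selection.

Counting the steps in $I_K$ and using (19) and (20), we obtain
$$n\ge\frac{\kappa2^{-K}}{72\omega_{K-1}^2}\ge\omega^{-\lambda^{K+1}},\qquad G(x_n)>w(1)=\omega,\qquad X\subset B(0,r_K+1). \tag{24}$$

*Step 4: verification of (A1).* Only the case $x=x_t\notin C_\alpha$ needs attention. Write $z\in C_\alpha$ as $z=(\gamma(\sigma),(-1)^{t+1}w(\sigma))$, with $\sigma=0$ for $z=0$. Set
$$s=s_t,\quad s'=s_{t+1},\quad h=s-s',\quad W=w(s),\quad V=w(\sigma),$$
$$p=\|\gamma(s)-\gamma(\sigma)\|_\infty,\qquad p'=\|\gamma(s')-\gamma(\sigma)\|_\infty,$$
$$e=\|\gamma(s)-\gamma(s')\|_\infty+|w(s)-w(s')|.$$
Then
$$U:=\rho(z,x_t)=p+W+V,\qquad U':=\rho(z,x_{t+1})=p'+|w(s')-V|,\qquad d_t\le2W+e.$$
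We must show that $U^2-U'^2\ge\bar cd_t^2$.

Let $i$ be the index with $[s',s]\subset I_i$. Put $j=\max\{i,1\}$, $\bar s=\min\{s,1\}$ and $\nu=\omega_{j+1}\bar s$. By construction,
$$W\le\omega_{j-1}\bar s,\qquad36\omega_{j-1}^2\bar s\le h\le72\omega_{j-1}^2\bar s. \tag{25}$$
The Lipschitz bounds for $\gamma$ and $w$, together with (19), give
$$e\le3\cdot4^j\kappa^{-1}h\le\delta\nu. \tag{26}$$

With the convention $r_{K+1}=r_K$, define
$$J=[s/2,\,r_{i+1}]\ \text{ if }i\le1,\qquad J=[r_{i-2},\,r_{i+1}]\ \text{ if }i\ge2.$$
We have $w\ge\nu$ on $J$; for $i\le1$, this uses $\omega_2\le\omega_0/2$. Since $s\in J$, (26) shows that
$$d_t\le(2+\delta)W\le3W. \tag{27}$$

*Case 1: $\sigma\in J$.* Put $\mu=\min\{W,V\}$, so that $\mu\ge\nu$. By (26),
$$0\le U'\le p+|W-V|+e\le U-(2-\delta)\mu.$$
Therefore
$$U^2-U'^2\ge2(2-\delta)\mu(U-\mu)=2(2-\delta)\,\mu\,\big(p+\max\{W,V\}\big). \tag{28}$$

We claim that $\mu(p+\max\{W,V\})\ge W^2$. This is immediate if $V\ge W$, so let $V<W$. If $i\ge2$, then $\sigma>s$ by the monotonicity of $w$, and $[s,\sigma]\subset I_i\cup I_{i+1}$. If $i\le1$, then $J\subset I_0\cup I_1\cup I_2$. Here intervals with index above $K$ are omitted.

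In both cases, the slope of $w$ between $s$ and $\sigma$ has absolute value at most $2^{j+1}\omega_{j-1}/\kappa$. By (21), (25) and (19),
$$W(W-V)\le2^{j+1}\kappa^{-1}\omega_{j-1}^2\bar s\,p\le\nu p\le Vp.$$
This proves the claim. Now (28), (18) and (27) give $U^2-U'^2\ge\bar cd_t^2$.

*Case 2: $\sigma\notin J$.* Either $\sigma\in I_l$ with $|l-i|\ge2$, or $i\le1$ and $\sigma<s/2\le\min\{s',1\}$. Using (22) in the first situation, and (21) and (23) in the second, we obtain
$$p\ge s/2,\qquad p'\le p-h.$$
Since $w$ is $(1/2)$-Lipschitz,
$$U'\le p-h+w(s')+V\le U-h/2.$$
By (25) and (27),
$$U^2-U'^2\ge U(U-U')\ge sh/4\ge9\omega_{j-1}^2\bar s^{\,2}\ge9W^2\ge d_t^2.$$
Thus (A1) holds in both cases.

*Step 5: choice of the parameters.*

(i) Take $\kappa=1$, $r_i=2-2^{-i}$ and $\epsilon=\omega=\omega_*$. Each $C_\alpha$ lies on one of the curves $s\mapsto(\gamma(s),\pm w(s))$, whose length is at most $1+4K+2\omega\le6K$. Cutting the curve into arcs of length at most $\epsilon/8$ gives the required cover. The remaining assertions follow from (24).

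(ii) Take $\kappa=13/\sqrt\Lambda$, $r_i=(1+\kappa)^i$, $\omega=\omega_*$ and $R=2(1+\kappa)^K$. The curve $\gamma$ is now $(3/\kappa)$-Lipschitz. By (21), the map $\pi(\gamma(s),\xi)=(s,\xi)$ satisfies
$$\|\pi x-\pi y\|_1\le\rho(x,y)\le3\kappa^{-1}\|\pi x-\pi y\|_1,\qquad x,y\in X.$$
A ball of radius $2r$ in $C_\alpha$ is mapped into a planar $\ell_1$-ball of radius $2r$. The latter is a square, which splits into $\lceil12/\kappa\rceil^2\le\Lambda$ squares of $\ell_1$-diameter at most $\kappa r/3$. Their preimages have diameter at most $r$. Hence $C_\alpha$ is $\Lambda$-doubling.

By (24), $\log n\ge\lambda^K$. Since $1+\kappa\le\lambda^{4\kappa}$,
$$G(x_n)/R\ge\tfrac12\omega(1+\kappa)^{-K}\ge\tfrac12\omega(\log n)^{-4\kappa}.$$
Letting $K\to\infty$, with $D$ chosen accordingly, proves (ii).

(iii) Take $\kappa=1$, $r_i=2-2^{-i}$ and $K=2^D-1$. By (24), $G(x_n)>\omega\ge n^{-\theta}$, and $n\to\infty$ as $\omega\to0$.

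(iv) Take the spaces from (i) for $K=1,2,\dots$, and identify their origins. For points in different pieces, put $\rho(x,y)=\|x\|+\|y\|$. The resulting space is bounded. It is complete, since a Cauchy sequence either eventually stays in one compact piece or converges to the origin.

Let $C_\alpha$ be the union of the corresponding sets, and let $P_\alpha$ act on each piece as before. If $x$ and $z\in C_\alpha$ lie in different pieces, then
$$\rho(z,x)^2-\rho(z,P_\alpha(x))^2\ge\|x\|^2-\|P_\alpha(x)\|^2\ge\bar c\,\rho(x,P_\alpha(x))^2.$$
So (A1) holds on the whole space. Starting in the $K$th piece gives $G(x_n)>\epsilon$ at an index $n\ge\exp((4/3)^K)$. □

## 5. Conclusions

Under (A1) and with vanishing selection errors, the counting estimate of [5] can be supplemented by a guarantee for every late iterate, provided that bounded parts of one set are totally bounded. The guarantee requires no regularity modulus of the family. By Theorem 3(iv), some additional assumption is necessary.

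For exact selection, the worst-case index is doubly exponential in the covering number, at a fixed small accuracy. The worst-case residual is logarithmic for doubling sets, with exponent $\Lambda^{-\Theta(1)}$. It is polynomial for subsets of $D$-dimensional normed spaces, with exponent $2^{-2^{\Theta(D)}}$.

We have not determined the exact constants in these exponents. Our examples use nonconvex sets and maps defined on subsets of normed spaces, so better exponents may hold for maps defined on a whole normed space.
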